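# Weighted Average-convexity and the Query Complexity of the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Shapley value of a weighted average-convex game is in the core, but its formula involves all the subsets of each priority class. We ask whether some other core allocation can be found from the worths of few coalitions, as is the case for convex games. First, we show that for suitable weights taking two values, every randomized algorithm needs $2^{\Omega(s)}$ worths, where $s$ is the size of the largest priority class. For a single class, this is optimal up to the constant in the exponent. Second, we obtain the lower bound $2^{\Omega(\sqrt n)}$ for one class of $n$ players whose weights have a bounded ratio, and in particular for classical average convex games. Finally, we prove that finding an $\varepsilon$-core allocation of a normalized average convex game requires a number of worths polynomial in $1/\varepsilon$, when $\varepsilon$ is small and at least $2^{-c\sqrt n}$ for a constant $c>0$.

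## 1 Introduction

Suppose that $n$ players have to divide the profit of a joint project, and that the profit of any coalition can be evaluated on request. There are exponentially many coalitions, so only a small part of them can be evaluated. The players would nevertheless like to reach a division that no coalition can improve upon, that is, an element of the core (Gillies, 1959).

For convex games this is easy. Shapley (1971) and Edmonds (1970) proved that every vector of marginal contributions is in the core, and such a vector is determined by $n$ worths. Sprumont (1990) and Iñarra and Usategui (1993) considered the larger class of average convex games and showed that the core still contains the Shapley value. Kalai and Samet (1987) studied values associated with a weight system, which gives each player a positive weight and a priority. Skoda and Venel (2022, 2023) defined weighted average-convexity for any weight system and proved that it puts the corresponding weighted Shapley value in the core.

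The theorem of Skoda and Venel produces a core allocation from $n$ worths when all priorities are distinct, and from $2^n-1$ worths when they are all equal. The Shapley value depends on every worth even for convex games, so this count does not show that the core is hard to reach. The aim of this article is to determine whether their theorem can be improved by replacing the weighted Shapley value with a much cheaper allocation. We show that in general it cannot, whatever allocation is used.

If the largest priority class has $s$ players, then for suitable weights any algorithm that finds a core allocation with constant probability needs $2^{\Omega(s)}$ worths. Hence polynomially many worths suffice for all weights if and only if $s=O(\log n)$. For average convex games we obtain the bound $2^{\Omega(\sqrt n)}$. These bounds are unconditional. We know of no earlier superpolynomial lower bound for finding a core allocation in either class.

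Earlier complexity results concern other classes of games or other forms of access. For example, Conitzer and Sandholm (2006) proved hardness of deciding non-emptiness of the core for a concise representation. Bei, Chen and Zhang (2013) found core allocations efficiently with an oracle that points to a violated constraint. Here the core is known to be non-empty, and sampling the Shapley value (Castro, Gómez and Tejada, 2009) already gives an approximate core allocation of an average convex game. We show that the polynomial dependence of this method on the accuracy cannot be made logarithmic.

Our proof hides a random set in a function that looks symmetric on almost every query. This idea comes from lower bounds in submodular optimization (Feige, Mirrokni and Vondrák, 2011; Svitkina and Fleischer, 2011). The difficulty here is that one cannot simply raise the worth of a hidden coalition. Weighted average-convexity forces a high worth to appear in the marginal contributions to larger coalitions, where it could be detected. We construct games in which it appears only at coalitions that are themselves hard to find.

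The article is organized as follows. Section 2 recalls the definitions. Section 3 describes the query model and states the results (Theorems 1 and 2). Section 4 presents the family of counter-examples for a single priority. Section 5 derives the lower bounds. The weighted average-convexity inequalities of the counter-examples are checked in the Appendix.

## 2 TU-games, Weighted Shapley Value and weighted convexity

### 2.1 TU-games

A *TU-game* on a set $N$ of $n$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$. The *core* is
$$\mathcal C(v)=\{x\in\mathbb R^N:\ x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.$$
We write $S\setminus i$ for $S\setminus\{i\}$ and $\mathbf 1[\cdot]$ for an indicator. Logarithms are in base 2.

### 2.2 Weighted Shapley Value

A *weight system* $(\omega,\Sigma)$ consists of weights $\omega\in\mathbb R^N_{++}$ and an ordered partition $\Sigma=(N_1,\dots,N_{\bar p})$ of $N$ into *priority classes*, from lowest to highest. Let $\overline T$ be the set of players of highest priority in a coalition $T$.

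Starting from $N$, remove the players one at a time. When the current coalition is $T$, the next player $i$ is drawn from $\overline T$ with probability proportional to $\omega_i$ and receives $v(T)-v(T\setminus i)$. The vector of expected payoffs is the *weighted Shapley value* $\Phi^\omega(v)$.

### 2.3 Weighted convexity

For $f:2^N\to\mathbb R$ and $S\subseteq T$, set
$$\partial_Sf(T)=\sum_{i\in S}\omega_i\big(f(T)-f(T\setminus i)\big).$$

**Definition 1.** A game $v$ is *$(\omega,\Sigma)$-convex* if $\partial_{S\cap\overline T}\,v(S)\le\partial_{S\cap\overline T}\,v(T)$ for all $S\subseteq T\subseteq N$.

When $\Sigma=\{N\}$ the condition reads $\partial_Sv(S)\le\partial_Sv(T)$, and we say that $v$ is *$\omega$-convex*. If the weights are also equal, $v$ is *average convex*.

**Proposition 1** (Skoda and Venel, 2022, Theorem 1). *If $v$ is $(\omega,\Sigma)$-convex, then $\Phi^\omega(v)\in\mathcal C(v)$.*

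## 3 Weighted convexity and Value queries

### 3.1 Value queries

An *algorithm* knows the weight system and learns about the game through queries. A query is a coalition $S$, and the answer is the exact number $v(S)$. The algorithm may be adaptive and randomized, and its computations are not restricted.

**Definition 2.** For $\pi\in(0,1]$, let $\mathcal Q_\pi(\omega,\Sigma)$ be the least $Q$ such that some algorithm with at most $Q$ queries returns an element of $\mathcal C(v)$ with probability at least $\pi$, for every $(\omega,\Sigma)$-convex game $v$.

The removal process of Section 2.2 only visits coalitions $N_1\cup\dots\cup N_{p-1}\cup S$ with $S\subseteq N_p$. Proposition 1 therefore gives
$$\mathcal Q_\pi(\omega,\Sigma)\le\sum_{p}\big(2^{|N_p|}-1\big).\tag{1}$$

### 3.2 Results

In the next three statements $\pi\in(0,1]$ is fixed. The constant $c>0$ and the meaning of "large enough" depend only on $\pi$.

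**Theorem 1.** *Let $q$ be large enough, $\rho\ge1$ and $\omega_0>0$. Assume that some priority class contains two disjoint sets of $q$ players, with weights in $[\omega_0,2\omega_0]$ on the first set and at most $2\omega_0/\rho$ on the second. Then*
$$\log\mathcal Q_\pi(\omega,\Sigma)\ \ge\ c\,\min\Big(q,\sqrt{q\log(1+\rho)}\Big).$$

The first consequence is that the exponential dependence in (1) cannot be avoided.

**Corollary 1.** *Let the largest class of $\Sigma$ have $s$ players, with $s$ large enough. Then*
$$2^{cs}\le\max_\omega\mathcal Q_\pi(\omega,\Sigma)\le n2^s,$$
*and the lower bound holds for some weights in $\{1,2^s\}$.*

*Proof.* Give weight $2^s$ to $q=\lfloor s/2\rfloor$ players of the largest class and weight 1 to all other players. Apply Theorem 1 with $\omega_0=\rho=2^s$. The upper bound follows from (1). ∎

The second consequence covers all weights that are not too spread out.

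**Corollary 2.** *Assume that some class has $s$ players whose weights differ by a factor at most $\varrho$, and that $s/\log(2\varrho)$ is large enough. Then*
$$\mathcal Q_\pi(\omega,\Sigma)\ge2^{c\sqrt{s/\log(2\varrho)}}.$$
*In particular, finding a core allocation of an average convex game requires $2^{\Omega(\sqrt n)}$ queries.*

*Proof.* At least $s/\log(2\varrho)$ of these weights lie in a common interval $[\omega_0,2\omega_0]$. Split the corresponding players into two halves and take $\rho=1$. ∎

We now turn to approximation. A game is *normalized* if $v(N)=1$ and $v(\{i\})=0$ for all $i$. An *$\varepsilon$-core allocation* of such a game satisfies $x(N)=1$ and $x(S)\ge v(S)-\varepsilon$ for all $S$.

**Theorem 2.** *There are constants $c,\varepsilon_0>0$ with the following property. Consider the task of finding, with probability at least $3/4$, an $\varepsilon$-core allocation of a normalized average convex game.*

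1. *For every $\varepsilon\in(0,1)$, $O(n^2/\varepsilon^2)$ queries suffice.*
2. *If $2^{-c\sqrt n}\le\varepsilon\le\varepsilon_0$, at least $(1/\varepsilon)^c$ queries are necessary.*

Statement 1 is the standard sampling bound and is included for comparison.

**Remark 1.** The results are asymptotic and our constants are very small. For equal weights, we do not close the gap between $2^{\Omega(\sqrt n)}$ and $2^n$. Theorem 1 also gives no superpolynomial bound for weights such as $\omega_i=2^i$, where few players have comparable weights.

## 4 A family of counter-examples: The singleton case

In this section there is one priority class, denoted by $P$. We fix the absolute constants
$$\beta=10^{-6},\quad t=2^{2/\beta},\quad g=2^{\beta^2/3},\quad\delta=\frac{1-1/g}{4},\quad\Lambda=2^8t^4,\quad\kappa=\frac{\delta}{6\Lambda}.$$
The integer $m$ is a multiple of $\beta^{-2}$ and is always assumed larger than a suitable absolute constant. We set
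$$L=\beta m,\qquad\ell=\beta L,\qquad\bar e=m/100.$$
Thus $t^L=2^{2m}$, $t^\ell=2^{2L}$ and $g^{3m}=2^\ell$.

### 4.1 Layouts

**Definition 3.** An *$m$-layout* is a partition of $P$ into *blocks* $B_1,\dots,B_{3m},D$, together with subsets $C_k\subsetneq B_k$ of a common size $h\ge1$, such that after a common rescaling of the weights:

- $1\le\omega(B_k)\le1.01$ for all $k$;
- $m\le\omega(D)\le1.01m$, and $\omega_i\le1$ for all $i\in D$;
- $h(\lambda-1)\,\omega_i\le\kappa$ for all $k$ and $i\in C_k$, where $\lambda=2^{m/h}$.

Rescaling does not affect $\omega$-convexity, and we use the rescaled weights. We call $(S,T)$ a *block pair* if $S$ is the intersection of $T$ with a union of blocks. For $S\subseteq T$ we write
$$\Delta f=\partial_Sf(S)-\partial_Sf(T).$$
Since $\omega(P)\le5m$, we have
$$|\Delta f|\le20m\max\big\{|f(X)|:\ X=S,\ T,\ S\setminus i\text{ or }T\setminus i,\text{ with }i\in S\big\}.\tag{2}$$

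The following lemma reduces the construction to block pairs. Let $w(S)=\sum_B\binom{|S\cap B|}{2}$, where $B$ runs over all the blocks.

**Lemma 1.** *Let $U$ be a game with $\Delta U\ge0$ on every block pair. If $M\ge20m\max|U|/\min_i\omega_i$, then $Mw-U$ is $\omega$-convex.*

*Proof.* We need $-M\Delta w+\Delta U\ge0$ for all $S\subseteq T$. We have
$$-\Delta w=\sum_B\omega(S\cap B)\,|(T\setminus S)\cap B|.$$
This is zero on block pairs and at least $\min_i\omega_i$ on all other pairs. We conclude by (2). ∎

### 4.2 The example

The elements of $K=\{1,\dots,3m\}$ are called *keys*. Key $k$ is *active* in a coalition $S$ if $B_k\subseteq S$, and *absent* if $S\cap C_k=\emptyset$. An absent key is inactive.

**Example 1.** Choose $Z\subset Y\subset K$ with $|Y|=m$ and $|Z|=\ell$. We attach the following quantities to a coalition $S$, and omit the argument $S$ when it is clear.

- $A$ is the set of active keys.
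- $a$ and $b$ are the numbers of inactive keys in $Y$ and in $K\setminus Y$, and $\psi=b+\min(a,b+\ell)$.
- $j$ and $j_Y$ are the numbers of absent keys in $K$ and in $Y$.
- $z=|A\cap Z|$ and $e=\min(|D\setminus S|,\bar e)$.
- $\varphi=\sum_{k\in K}\lambda^{-|S\cap C_k|}$ and $\varphi_Y=\sum_{k\in Y}\lambda^{-|S\cap C_k|}$.
- $\sigma=g^j\,t^{\min(j,L)}$ and $\sigma_Y=g^j\,t^{\min(j,\,4j_Y+\ell,\,L)}$.

Define
$$\begin{aligned}
F&=2^{-310L}\Big(1+\frac e{3m}\Big)\big(|A\setminus Y|\,\sigma+|A\cap Y|\,\sigma_Y\big),\\
V&=\mathbf 1[\psi\le m/10]\;2^{-\psi}\cdot\varphi\,2^{7\min(j,L)}\cdot1.55^{e},\\
\widetilde W&=\mathbf 1[a\le m/10]\;2^{9L-2m}\,4^{-a}\cdot\sigma\,2^{7\min(j_Y,L)}\cdot1.6^{e}\,(31/32)^{\bar e},\\
W&=\mathbf 1[A\subseteq Y]\;\widetilde W,\\
R&=\mathbf 1[a\le20L]\;2^{2\ell-a}\cdot\varphi_Y\,2^{7\min(j_Y,L)},\\
\Gamma&=\mathbf 1[Y\setminus Z\subseteq A]\;\frac{z!}{(2m)^z},\qquad\qquad\Gamma'=\mathbf 1[A\cap Y\subsetneq Y\setminus Z],\\
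H&=\begin{cases}2^{-300L}(R-\Gamma)&\text{if }b>100L,\\ 2^{-300L}\,\Gamma'&\text{if }b\le100L.\end{cases}
\end{aligned}$$
Note that $1.6\cdot31/32=1.55$. Set
$$U=F+V+W+H.$$
The function $U$ vanishes on coalitions with no active key, in particular on $\emptyset$ and on singletons. Moreover $|U|\le2^{3m}$. Fix $M\ge20m\,2^{3m}/\min_i\omega_i$, independent of $(Y,Z)$, and consider the game
$$v_{Y,Z}=Mw-U.$$

Informally, the hidden coalition is
$$P_Y=D\cup\bigcup_{k\in Y}B_k,$$
and the four terms have the following roles.

- $H$ gives $P_Y$ a small surplus, but violates some of the inequalities.
- $F$ absorbs small errors. It is very large when many keys are absent, except near $P_Y$.
- $V$ repairs the violations due to $H$ when few keys are absent. Its variations in $D$ offset its variations in $Y$, so that it does not use up the surplus.
- $W$ handles the coalitions where this offset fails.

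### 4.3 Properties of the example

We establish three facts: the games are $\omega$-convex, their cores are incompatible, and they are hard to tell apart.

**Proposition 2.** *We have $\Delta U\ge0$ on every block pair. Hence $v_{Y,Z}$ is $\omega$-convex.*

*Proof.* The first statement is proved in the Appendix. The second follows from Lemma 1. ∎

From now on, a *random* $(Y,Z)$ is uniformly distributed over all admissible choices.

**Proposition 3.** *The worths $v(P)$ and $v(P\setminus D)$ in $v_{Y,Z}$ do not depend on $(Y,Z)$. If $Y_1,Y_2,Y_3$ partition $K$, then for all admissible $Z_1,Z_2,Z_3$,*
$$\sum_{i=1}^3v_{Y_i,Z_i}(P_{Y_i})+2v(P\setminus D)\ \ge\ 3v(P)+2^{-302L}.\tag{3}$$
*Consequently, for random $(Y,Z)$, any fixed $x\in\mathbb R^P$ belongs to $\mathcal C(v_{Y,Z})$ with probability at most $2/3$.*

*Proof.* At $P$ and at $P\setminus D$ we have $a=b=j=0$, $\varphi=3m2^{-m}$ and $W=H=0$. The two worths are therefore independent of $(Y,Z)$, and
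$$U(P)\ge0,\qquad U(P\setminus D)\le6m\,2^{-310L}+3m\,2^{-m}1.55^{\bar e}\le2^{-309L}.$$
At $P_Y$ we have $a=j_Y=e=0$, $b=j=2m$ and $z=\ell$. Thus $V=0$ and
$$F\le m\,2^{-310L+\ell+2L}\le2^{-307L},\qquad W\le2^{9L+\ell}(31/32)^{10^4L}\le2^{-440L},\qquad R=m\,2^{2\ell-m}.$$
On the other hand, $\Gamma=\ell!/(2m)^\ell\ge(\beta^2/6)^{\beta L}\ge2^{-L}$. It follows that $U(P_Y)\le-2^{-302L}$.

The coalitions $P_{Y_1},P_{Y_2},P_{Y_3}$ and two copies of $P\setminus D$ cover every block exactly three times. The terms in $w$ therefore cancel in (3), and the estimates above prove (3).

The same covering gives $\sum_ix(P_{Y_i})+2x(P\setminus D)=3x(P)$. By (3), $x$ cannot belong to the three cores. Averaging over a uniform ordered partition and uniform sets $Z_i\subset Y_i$ gives the last statement. ∎

**Proposition 4.** *There are a game $v_0$, independent of $(Y,Z)$, and an absolute constant $c_1>0$ such that, for every fixed $S\subseteq P$ and random $(Y,Z)$,*
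$$\mathbb P\big(v_{Y,Z}(S)\ne v_0(S)\big)\le2^{-c_1m}.$$

*Proof.* Let $U_0$ be obtained from $F+V$ by replacing $\sigma_Y$ with $\sigma$ and $\psi$ with $a+b=|K\setminus A|$. The game $v_0=Mw-U_0$ does not depend on $(Y,Z)$. Consider the four events

1. $j>4j_Y+\ell$;
2. $a>b+\ell$;
3. $b>4a+\ell$;
4. $Z\subseteq K\setminus A$ and $|K\setminus A|\le201L$.

Assume that none of them occurs. Excluding events 1 and 2 gives $\sigma_Y=\sigma$ and $\psi=a+b$. If $W\ne0$, then $b=2m$ and $a\le m/10$, which implies event 3. If $H\ne0$ and $b>100L$, then $a\le20L$, which also implies event 3. If $H\ne0$ and $b\le100L$, then $Z\subseteq K\setminus A$ and $a+b\le2b+\ell\le201L$, which is event 4. Hence $U(S)=U_0(S)$.

For a fixed $X\subseteq K$, the inequality of Hoeffding (1963) for sampling without replacement gives
$$\mathbb P\Big(\big|\,|X\cap Y|-|X|/3\,\big|\ge\ell/5\Big)\le2\exp\big(-2\ell^2/(25m)\big).$$
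Event 1 implies such a deviation for the set of absent keys. Events 2 and 3 imply one for the set of inactive keys. Since $Z$ is a uniform $\ell$-subset of $K$, event 4 has probability at most $(201L/(3m))^\ell\le2^{-\ell}$. As $\ell=\beta^2m$, the result follows. ∎

## 5 Lower bounds: The case of general weight systems

### 5.1 Core allocations

*Proof of Theorem 1.* Fix an integer $r$ with $(2/3)^r\le\pi/2$. Call the players of the first set *heavy* and those of the second set *light*.

**Construction of $r$ disjoint layouts.** As $1.005^{200}>2$, at least $q/200$ heavy players have weights in a common interval $[\omega_*,1.005\,\omega_*]$ with $\omega_*\ge\omega_0$. We use only these heavy players. Given $m$, let
$$h=\Big\lceil\frac m{\log(1+\kappa\rho)}\Big\rceil.$$
Let each $B_k$ consist of $500h$ heavy players and a set $C_k$ of $h$ light players. Let $D$ consist of $500hm$ heavy players. Rescale the weights so that $500h\,\omega_*=1$. A light player then has weight at most $1/(250h\rho)$, and $\lambda-1\le\kappa\rho$. All the conditions of Definition 3 follow.

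There are enough players for $r$ disjoint layouts if $2000\,rhm\le q/200$. By concavity, $\log(1+\kappa\rho)\ge\kappa\log(1+\rho)$, so
$$hm\le m+\frac{m^2}{\kappa\log(1+\rho)}.$$
For $q$ large enough, we can therefore choose an admissible
$$m\ge c'\min\Big(q,\sqrt{q\log(1+\rho)}\Big),$$
where $c'>0$ depends only on $\pi$.

**The random game.** Let $P^1,\dots,P^r$ be the player sets of these layouts. On each $P^l$ draw independently a game $v^l$ from Example 1, and set
$$v(S)=\sum_{l=1}^rv^l(S\cap P^l),\qquad S\subseteq N.$$
This game is $(\omega,\Sigma)$-convex. Indeed, the players outside the layouts are null. If $\overline T$ lies in the class containing the layouts, the inequality of Definition 1 is the sum of the $\omega$-convexity inequalities for the pairs $(S\cap P^l,T\cap P^l)$. Otherwise both of its sides are zero.

Moreover, $v(N)=v(P^l)+v(N\setminus P^l)$. Hence the restriction to $P^l$ of any element of $\mathcal C(v)$ belongs to $\mathcal C(v^l)$.

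**The bound.** Consider an algorithm with $Q$ queries and success probability at least $\pi$, and fix its random choices. Answer its queries according to the sum of the $r$ games $v_0$ of Proposition 4. This produces a list of at most $Q$ coalitions and an output $x$, both independent of $v$.

By Proposition 4, the game $v$ gives the same answers on this list, and hence the same output, except with probability at most $Qr2^{-c_1m}$. By Proposition 3 and independence, $x\in\mathcal C(v)$ with probability at most $(2/3)^r$. Averaging over the random choices of the algorithm, we get
$$\pi\le(2/3)^r+Qr\,2^{-c_1m}.\tag{4}$$
Thus $Q\ge\pi2^{c_1m}/(2r)$, which proves the theorem. ∎

### 5.2 Approximate core allocations

*Proof of Theorem 2.*

**1.** Average convex games are superadditive (Iñarra and Usategui, 1993), so a normalized one is monotonic. Its marginal vectors are therefore nonnegative with sum 1. Let $x$ be the average of the marginal vectors of $\lceil(n+2)/\varepsilon^2\rceil$ independent uniform orders. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $x(S)\ge\Phi(v)(S)-\varepsilon$ for all $S$, where $\Phi$ is the Shapley value. Proposition 1 concludes.

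**2.** Let $m$ be the largest multiple of $\beta^{-2}$ with $\varepsilon\le2^{-6m}$. It is large when $\varepsilon_0$ is small. Build one layout as in Section 5.1, with equal weights and $\rho=1$. Then $h=O(m)$ and the layout has $O(m^2)$ players, which is at most $n$ when $c$ is small.

The rescaled weights equal $1/(500h)$, so we can take $M=2^{4m}$. Then $0<v(P)\le2^{5m}$. Extend $v_{Y,Z}$ to $N$ by null players and divide it by $v(P)$. The result is a normalized average convex game.

Suppose that $x$ is an $\varepsilon$-core allocation of three such games, where $Y_1,Y_2,Y_3$ partition $K$. By (3),
$$3=\sum_{i=1}^3x(P_{Y_i})+2x(P\setminus D)+3x(N\setminus P)\ \ge\ 3+2^{-302L-5m}-8\varepsilon\ >\ 3,$$
a contradiction. A fixed $x$ therefore succeeds with probability at most $2/3$, and (4) holds with $r=1$ and $\pi=3/4$. We obtain $Q\ge2^{c_1m}/12\ge(1/\varepsilon)^c$ for $c$ and $\varepsilon_0$ small enough. ∎

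## Appendix. Proof of Proposition 2

Fix a block pair $(S,T)$. A key is *dropped* if it is absent in $S$ but not in $T$. Let $d=j(S)-j(T)$ and $d_Y=j_Y(S)-j_Y(T)$ be the numbers of dropped keys in $K$ and in $Y$. We use the following observations throughout.

- If $k$ is not dropped, then its activity and the trace on $C_k$ are the same in $S$ and $T$. They are also the same in $S\setminus i$ and $T\setminus i$ for $i\in S$.
- We have $a(S)\le a(T)+d_Y$, $b(S)\le b(T)+d$ and $\psi(S)\le\psi(T)+2d$.
- If $d\ge1$ then $\varphi(S)\ge1$. If $d_Y\ge1$ then $\varphi_Y(S)\ge1$.
- Either $S\cap D=T\cap D$, or $S\cap D=\emptyset$ and $e(S)=\bar e$.
- Removing a player of $S$ from $S$ or from $T$ can only deactivate a key of $A(S)$.

### A.1 Products

A positive function $\xi$ on coalitions is *slow* if it depends only on the traces on the sets $C_k$, is nonincreasing for inclusion, and satisfies $-\partial_X\xi(X)\le\delta\,\xi(X)$ for every coalition $X$.

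**Lemma 2.** *The functions $\sigma$, $\sigma_Y$, $\varphi\,2^{7\min(j,L)}$, $\sigma\,2^{7\min(j_Y,L)}$ and $\varphi_Y2^{7\min(j_Y,L)}$ are slow.*

*Proof.* Each function has the form $\xi_1\xi_2$, where $\xi_1\in\{1,\varphi,\varphi_Y\}$ and $\xi_2$ depends only on the set of absent keys. When one more key becomes absent, $\xi_2$ is multiplied by a factor in $[1,\Lambda]$. Only the last condition in the definition needs a proof.

For $i\in X$, let $x_i=\xi_1(X\setminus i)/\xi_1(X)$ and $y_i=\xi_2(X\setminus i)/\xi_2(X)$. Since $(\lambda-1)\,\omega(C_k)\le\kappa$, we have $\sum_i\omega_i(x_i-1)\le\kappa$.

Next, $y_i>1$ only if $i$ is the unique element of some $X\cap C_k$. There are at most $3m$ such players. Each has weight at most $\kappa/(m\ln2)$, because $h(\lambda-1)\ge m\ln2$. Their total weight is thus at most $5\kappa$. Therefore
$$\sum_{i\in X}\omega_i(x_iy_i-1)=\sum_{i\in X}\omega_i\big(y_i(x_i-1)+(y_i-1)\big)\le6\Lambda\kappa=\delta.\qquad∎$$

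A *product of rate $\nu$* is a function $f=u\,\xi$ such that:

- $\xi$ is slow;
- $u=\alpha(A)\gamma(e)$, where $\alpha\ge0$ and $\gamma>0$ are nondecreasing;
- $\partial_Xu(X)\ge\nu\,u(X)$ for all $X$.

For any $u=\alpha(A)\gamma(e)$, writing $e^+=\min(e(T)+1,\bar e)$, we have
$$\begin{aligned}\partial_Su(T)={}&\gamma(e(T))\sum_{k\in A(S)}\omega(B_k)\big[\alpha(A(T))-\alpha(A(T)\setminus k)\big]\\&-\alpha(A(T))\,\omega(S\cap D)\big[\gamma(e^+)-\gamma(e(T))\big].\end{aligned}\tag{5}$$
This formula also applies to the block pair $(X,X)$ for any coalition $X$.

**Lemma 3.** *Let $f=u\xi$ be a product of rate $\nu\ge1/2$.*

(a) *$\partial_Sf(T)\le\xi(T)\,\partial_Su(T)\le1.01\,|A(S)|\,f(T)\le4m\,f(T)$.*

(b) *$\partial_Sf(S)\ge(\nu-\delta)f(S)$.*

(c) *If $d=0$ and $e(T)<e(S)$, then $\Delta f=\big(1-\gamma(e(T))/\gamma(\bar e)\big)\,\partial_Sf(S)\ge0$.*

(d) *If $\alpha$ does not depend on the dropped keys and $\xi(S)\ge g\,\xi(T)$, then $\Delta f\ge\delta f(S)$.*

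*Proof.* For $X\in\{S,T\}$ we have
$$\partial_Sf(X)=\xi(X)\,\partial_Su(X)+\sum_{i\in S}\omega_i\,u(X\setminus i)\big(\xi(X)-\xi(X\setminus i)\big).$$
Only players of the sets $C_k$ contribute to the last sum, and for them $0\le u(X\setminus i)\le u(X)$. This sum therefore lies in $[-\delta f(X),0]$. Together with (5), this gives (a) and (b).

In (c) we have $S\cap D=\emptyset$. The values $f(T)$ and $f(T\setminus i)$ are then obtained from $f(S)$ and $f(S\setminus i)$ by multiplying by $\gamma(e(T))/\gamma(\bar e)$.

In (d), formula (5) gives
$$\partial_Su(T)=\frac{\gamma(e(T))}{\gamma(e(S))}\,\partial_Su(S)\le\partial_Su(S).$$
Since $\xi(S)-\xi(T)\ge4\delta\,\xi(S)$, we get
$$\Delta f\ge\big(\xi(S)-\xi(T)\big)\partial_Su(S)-\delta f(S)\ge(4\delta\nu-\delta)f(S)\ge\delta f(S).\qquad∎$$

Write $F=\sum_kF_k$, where $F_k$ is the contribution of key $k$, so that its factor $\alpha$ is proportional to $\mathbf 1[k\in A]$. By Lemma 2 and (5), the following functions are products. It suffices to compute the rates where $\alpha>0$.

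- $F_k$ has rate $1-1.01/3\ge1/2$.
- For $V$, at least $1.9m$ keys outside $Y$ are active, and deactivating one at least halves $\alpha$. The rate is at least $0.95m-0.55\cdot1.01m\ge0.39m$.
- For $\widetilde W$, at least $0.9m$ keys of $Y$ are active, and deactivating one divides $\alpha$ by at least 4. The rate is at least $0.675m-0.6\cdot1.01m\ge0.06m$.
- $R$ has rate at least $(m-20L)/2\ge0.49m$.

By Lemma 3(b),
$$\partial_SV(S)\ge\frac m3V(S),\qquad\partial_S\widetilde W(S)\ge\frac m{20}\widetilde W(S),\qquad\partial_SR(S)\ge\frac m3R(S).\tag{6}$$
Since $1.55^{\bar e}\le2^{0.007m}$, the definitions also give, on all coalitions,
$$V\le2^{m/100-\psi},\qquad\widetilde W\le2^{m/100-2a},\qquad\widetilde W\le2^{-m}\sigma,\qquad|H|\le2^{-292L}.\tag{7}$$

### A.2 Verification of the inequalities

**Step 0: two simple cases.** If $d=0$ and $e(S)=e(T)$, then $U(S)=U(T)$ and $U(S\setminus i)=U(T\setminus i)$ for $i\in S$. Hence $\Delta U=0$.

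If $A(S)=\emptyset$, then $U$ vanishes on the subsets of $S$. Removing $i\in S$ from $T$ leaves $A(T)$ unchanged and cannot decrease $U$. Hence $\Delta U\ge0$.

We exclude these two cases from now on.

**Step 1: the term $F$.** We claim that
$$\Delta F\ge\frac{F(S)}{16m}.\tag{8}$$
If $d=0$, Lemma 3(b) and (c) give $\Delta F_k\ge\frac1{4m}\cdot\frac14F_k(S)$ for all $k$. Assume $d\ge1$. For $k\in A(S)$, Lemma 3(d) gives $\Delta F_k\ge\delta F_k(S)$. For $k\notin A(S)$, we have $F_k(S)=\partial_SF_k(S)=0$, and $\partial_SF_k(T)\le0$ by Lemma 3(a) and (5). This proves (8).

Suppose that $j_Y(S)\ge L$, or that $j(S)\ge L$ and $A(S)\not\subseteq Y$. Then $F(S)\ge2^{2m-310L}\ge2^m$, and (2), (7) and (8) give $\Delta U\ge0$. We may therefore assume that $j_Y(S)<L$ and that one of the following holds:

- (I) $j(S)<L$;
- (II) $j(S)\ge L$ and $A(S)\subseteq Y$.

Write $x\gtrsim0$ if $x\ge-F(S)/m^2$. Since $F(S)\ge2^{-310L}$, this holds whenever $x\ge-4m\,2^{-311L}$. By (8), it suffices to write $\Delta V+\Delta W+\Delta H$ as a sum of at most three terms, each of them $\gtrsim0$.

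**Step 2: $\Delta W\gtrsim0$.** If $A(S)\not\subseteq Y$, then $F(S)\ge2^{-310L}\sigma(S)$. On the other hand, (2) and (7) give $|\Delta W|\le20m\Lambda\,2^{-m}\sigma(S)$, and the claim follows.

Assume $A(S)\subseteq Y$. Removing a player of $S$ then does not change the indicator $\mathbf 1[A\subseteq Y]$ at $S$ or at $T$. By (6),
$$A(T)\not\subseteq Y\quad\Longrightarrow\quad\Delta W=\partial_S\widetilde W(S)\ge\frac m{20}W(S)\ge0.\tag{9}$$
If $A(T)\subseteq Y$, then $\Delta W=\Delta\widetilde W$, and there are three cases.

- If $d_Y=0$, then $\Delta\widetilde W\ge0$ by Lemma 3(c) or (d).
- If $d_Y\ge1$ and $a(S)\le m/10$, then $\widetilde W(S)\ge(2^7/4)^{d_Y}\,\widetilde W(T)\ge32\,\widetilde W(T)$. As $|A(S)|\le m$, Lemma 3(a) and (6) give $\Delta\widetilde W\ge\big(\frac m{20}-\frac{1.01m}{32}\big)\widetilde W(S)\ge0$.
- If $d_Y\ge1$ and $a(S)>m/10$, then $a(T)>m/10-L$. By (7), $\widetilde W(T)\le2^{-m/10}$, so $\Delta\widetilde W\ge-4m\,\widetilde W(T)\gtrsim0$.

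**Step 3: if $b(T)>100L$, then $\Delta H\gtrsim0$.** In this case $H=2^{-300L}(R-\Gamma)$ on all subsets of $T$.

- If $d_Y=0$, then $\Delta H=0$, because $R$ and $\Gamma$ depend only on the keys of $Y$.
- If $d_Y\ge1$ and $a(S)>20L$, then $a(T)>19L$. Thus $\Gamma$ vanishes on the subsets of $T$, and $R(T)\le3m\,2^{2\ell-19L+7L}\le2^{-11L}$. Hence $\Delta H\ge-4m\,2^{-311L}$.
- If $d_Y\ge1$ and $a(S)\le20L$, then $R(S)\ge64R(T)$. Lemma 3(a) and (6) give $\Delta R\ge\frac m4R(S)$. If $Y\setminus Z\not\subseteq A(T)$, then $\Delta\Gamma=0$. Otherwise $a(T)\le\ell$, so $R(S)\ge2^{2\ell-a(T)+6d_Y}\ge2^\ell$, while $|\Delta\Gamma|\le20m$ by (2). In both situations $\Delta H\ge0$.

**Step 4: case (I).** If $d=0$, then $\Delta V\ge0$ by Lemma 3(c), and $\Delta H=0$ because $H$ does not depend on $D$. Step 2 concludes. Assume now $d\ge1$.

If $\psi(S)>m/10$, then $\psi(T)>m/10-2L$. By (7), $\Delta V\ge-4m\,V(T)\gtrsim0$.

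If $\psi(S)\le m/10$, then $V(S)\ge(2^7/4)^d\,V(T)\ge32\,V(T)$. Hence
$$\Delta V\ge\Big(\frac m3-\frac m8\Big)V(S)\ge\frac m5\,2^{-\psi(S)}.\tag{10}$$

Thus $\Delta V\gtrsim0$ in both situations. If $b(T)>100L$, Steps 2 and 3 conclude.

If $b(T)\le100L$, then $b(S)\le101L$ and $\psi(S)\le2b(S)+\ell\le203L$. So (10) applies, and by (2) and (7),
$$\Delta V\ge\frac m5\,2^{-203L}\ge20m\,2^{-292L}\ge|\Delta H|.$$
Step 2 concludes again.

**Step 5: in case (II), $\Delta H\gtrsim0$.** By Step 3 we may assume $b(T)\le100L$. We have $b(S)=2m$, and removing a player of $S$ does not change $b$ at $S$ or at $T$. Hence
$$2^{300L}\Delta H=\partial_SR(S)-\partial_S\Gamma'(T)-\partial_S\Gamma(S).\tag{11}$$
The first term is nonnegative by (6). So is the second, because $\Gamma'$ is nonincreasing for inclusion. For the third term there are three cases.

- If $Y\setminus Z\not\subseteq A(S)$, then $\partial_S\Gamma(S)=0$.
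- If $Y\setminus Z\subseteq A(S)$ and $z=z(S)\ge1$, then deactivating a key of $Z$ multiplies $\Gamma$ by $2m/z$. Thus
$$\partial_S\Gamma(S)\le\Big(1.01m-z\Big(\frac{2m}z-1\Big)\Big)\Gamma(S)\le0.$$
- If $A(S)=Y\setminus Z$, then $\partial_S\Gamma(S)=\sum_{k\in Y\setminus Z}\omega(B_k)\le1.01m$. When $d_Y=0$, we have $A(T)\cap Y=Y\setminus Z$, and $-\partial_S\Gamma'(T)$ equals the same sum. When $d_Y\ge1$, we have $R(S)\ge2^\ell$, and $\partial_SR(S)\ge1.01m$ by (6).

In all cases the right-hand side of (11) is nonnegative.

**Step 6: in case (II), the terms $V$ and $W$.** Since $b(S)=2m$, the function $V$ vanishes on the subsets of $S$, and $\Delta V=-\partial_SV(T)$. If $\psi(T)\ge m/10$, then $\Delta V\gtrsim0$ by Lemma 3(a) and (7), and Steps 2 and 5 conclude.

Assume $\psi(T)<m/10$. Then $A(T)\not\subseteq Y$, so (9) applies. We show that $\Delta V+\Delta W\ge0$.

- If $a(T)\ge b(T)+\ell$, deactivating a key of $Y$ does not change $\psi(T)$. Lemma 3(a) and (5) give $\partial_SV(T)\le0$.
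- If $e(S)<\bar e$, then $S\cap D=T\cap D$ and $\omega(S\cap D)\ge0.99m$. Deactivating a key of $Y$ raises $\psi(T)$ by at most 1 and keeps it at most $m/10$. Lemma 3(a) and (5) give
$$\partial_SV(T)\le\big(0.505m-0.55\cdot0.99m\big)V(T)\le0.$$
- Otherwise $e(S)=\bar e$ and $\psi(T)=a(T)+b(T)>2a(T)-\ell$. In particular,
$$a(S)\le\frac{m/10+\ell}2+L\le\frac m{10}.$$
Using $\sigma(S)\ge2^{2m}$ and $4^{-d_Y}2^{7j_Y(S)}\ge1$, we get
$$W(S)\ge2^{9L}\,4^{-a(T)}\,1.55^{\bar e},\qquad V(T)\le3m\,2^{7L+\ell}\,4^{-a(T)}\,1.55^{\bar e}.$$
Hence $W(S)\ge100\,V(T)$, and (9) gives $\Delta W\ge5m\,V(T)\ge\partial_SV(T)$.

Together with Step 5, this settles case (II) and completes the proof of Proposition 2. ∎
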